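\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[]{Two-Step Anticoncentration of Random Sums in $\Z$ and $\Z_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q_k$ be the largest point probability of the sum of $k$ independent identically distributed random variables. We ask how many further summands are needed to decrease $Q_k$ by a factor that depends only on $k$ and on an upper bound for $Q_1$.

Over $\Z$ the answer is two. One can have $Q_{k+1}=Q_k$ with $Q_1$ arbitrarily small, but for $k\geq 2$ and $Q_1\leq\lambda\leq 1-\frac{2}{k(k+1)}$ we prove that
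\[
Q_{k+2}\leq\Big(1-\frac{1}{(k+1)^2}\Big)Q_k,
\]
with equality for the Bernoulli distribution of parameter $1/(k+1)$. In $\Z_p$ the same inequality holds up to an additive error $\epsilon\lambda$, provided that $p\lambda$ is large in terms of $k$ and $\epsilon$.
\end{abstract}
\maketitle

\section{Introduction}

For a discrete random variable $X$, write $Q(X)=\max_x\PP[X=x]$. Given i.i.d.\ variables $Y_1,Y_2,\dots$, we set
$$S_k=Y_1+\dots+Y_k,\qquad Q_k=Q(S_k).$$
Adding an independent summand never increases $Q$, so $Q_1\geq Q_2\geq\cdots$. The study of this decay goes back to Littlewood and Offord and to Erd\H{o}s \cite{E}, and its usual goal is to bound $Q_\ell$ under the hypothesis $Q_1\leq\lambda$. Over the integers, Kesten's inequality \cite{Ke} gives the order $\lambda/\sqrt{\ell}$ for $\lambda\leq 1/2$. Optimal or asymptotically optimal bounds are due to Leader and Radcliffe \cite{LR}, Ju\v{s}kevi\v{c}ius and Kurauskas \cite{JK}, and Kurauskas \cite{Ku}. For $\Z_p$, with $p$ prime, there are the rearrangement inequalities of Lev \cite{L} and of Madiman, Wang and Woo \cite{MWW}.

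Our starting point is a recent paper of Costa \cite{C}. The uniform distribution on an interval has $Q_2=Q_1$, so a second summand may gain nothing. Costa shows that in $\Z_p$, if $Q_1\leq\lambda\leq 9/10$ and $p>2/\lambda$, then $Q_3\leq C\lambda$ for an absolute constant $C<1$. He then applies this to blocks of summands, and gains a factor $C$ each time the number of summands is tripled.

The passage from one summand to three can be read as $k\mapsto 3k$, but also as $k\mapsto k+2$. This suggests the following question: \emph{for how long can the sequence $Q_k$ stay essentially constant?} The results above, applied to blocks, give a uniform gain over $Q_k$ only after $3k$ summands. The same is true of the min-entropy power inequalities of \cite{BC,MMR}. A standard Fourier interpolation lowers $3k$ to $2k+1$ (see Proposition \ref{Fourier}), but we have not found any result for general distributions in the range $k<\ell\leq 2k$. The closest analogue concerns the Shannon entropy of densities, where the leave-one-out inequality of Artstein, Ball, Barthe and Naor \cite{ABBN} gives a definite gain at every step. Their monotonicity theorem does not extend to R\'enyi entropies in general (see \cite{BM}).

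Section~2 answers the question over $\Z$. For every $k$, a single further summand may gain nothing, however small $Q_1$ is. Two further summands always suffice. For $k\geq1$ and $0<\lambda\leq 1$, define
\begin{equation}\label{defC}
C_k(\lambda)=1-\frac{\sigma}{2}+\frac{k\sigma^2}{4},\qquad\mbox{where }\ \sigma=\min\Big\{1-\lambda,\ \frac{2}{k(k+1)}\Big\}.
\end{equation}
This is smaller than $1$ whenever $\lambda<1$, and we prove that $Q_1\leq\lambda$ implies
$$Q_{k+2}\leq C_k(\lambda)\,Q_k.$$
For $k=1$ the constant is $(3+\lambda^2)/4$, in agreement with the bound for uniform distributions in \cite[Section 2]{C}. For $k\geq 2$ and $\lambda\leq 1-\frac{2}{k(k+1)}$ it is $1-1/(k+1)^2$, and this value is attained by the Bernoulli distribution of parameter $1/(k+1)$. In the same section we prove a leave-two-out inequality for integer summands with different distributions, one of which has no large atom, and for arbitrary summands with densities. We deduce that, for $Q_1\leq 1/2$ and $2\leq j<k$, the least possible value of $1-Q_{k+j}/Q_k$ has order $j^2/k^2$.

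Section~3 deals with $\Z_p$. If $Q_1\leq\lambda$ and $p>D/\lambda$, where $D$ depends only on $k$ and $\epsilon$, we show that
$$Q_{k+2}\leq C_k(\lambda)\,Q_k+\epsilon\lambda.$$
No assumption is made on the size of the support. Because of the error term, this bound gives a gain only when $Q_k$ is not much smaller than $\lambda$. For symmetric distributions we also obtain a gain with no error term, provided that $Q_k\leq 1/2$ and $pQ_k$ is large.

Thus, over the integers, the tripling in \cite{C} can always be replaced by the addition of two summands. The proof uses neither Fourier analysis nor rearrangements. It rests on a pointwise inequality in which every term involves at most two of the summands.

\section{Two-step inequalities in $\Z$}

We first record some properties of \eqref{defC}. The polynomial $1-\sigma/2+k\sigma^2/4$ has derivative in $[-1/2,0]$ on the interval $[0,1/k]$, and this interval contains $\frac{2}{k(k+1)}$. Hence, for $0<\lambda\leq\lambda'\leq 1$,
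\begin{equation}\label{propC}
\frac34\leq 1-\frac{1}{(k+1)^2}\leq C_k(\lambda)\leq C_k(\lambda')\leq C_k(\lambda)+\frac{\lambda'-\lambda}{2}.
\end{equation}
Throughout this section, $u(z)=\min\{\max\{z,0\},1\}$ denotes the truncation of a real number $z$ to $[0,1]$. Our main tool is the following inequality.

\begin{lem}\label{pointwise}
If $z_1,\dots,z_\ell$ are real numbers with sum $1$, then
$$\sum_{i:\ z_i\geq 0}\big(1-u(z_i)\big)+\sum_{i:\ z_i<0}\ \sum_{j\neq i}u(z_j)\geq \ell-1.$$
\end{lem}
\begin{proof}
Let $N$ be the number of negative $z_i$ and let $U=\sum_i u(z_i)$. Since $u$ vanishes on negative numbers, the left-hand side equals
$$(\ell-N-U)+NU=\ell-1+(N-1)(U-1).$$
We have $U\geq 1$, because either some $z_i$ exceeds $1$ or $u(z_i)\geq z_i$ for all $i$. This settles the case $N\geq 1$. If $N=0$, all the $z_i$ lie in $[0,1]$, and so $U=1$.
\end{proof}

Now let $Y=Y_1+\dots+Y_\ell$ be a sum of $\ell\geq 3$ independent integer variables, not necessarily with the same distribution. For $i\neq j$ we set
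$$q_{ij}=Q(Y-Y_i-Y_j),\qquad \bar q_i=\frac{1}{\ell-1}\sum_{j\neq i}q_{ij},\qquad \bar q=\frac1\ell\sum_{i=1}^{\ell}\bar q_i.$$

\begin{lem}\label{averaged}
Let $x\in\Z$, and let $s>0$ and $a_1,\dots,a_\ell$ be real numbers with $s+a_1+\dots+a_\ell=x$. Set $Z_i=(Y_i-a_i)/s$ and $\beta_i=\PP[Z_i<0]$, and suppose that $\E[u(Z_i)]$ has the same value $t$ for all $i$. Then
\begin{equation}\label{general}
\PP[Y=x]\leq\frac{1}{\ell-1}\sum_{i=1}^{\ell}\big(1-t-\beta_i+(\ell-1)t\beta_i\big)\,\bar q_i.
\end{equation}
In particular, if $t=1/(\ell-1)$, then
\begin{equation}\label{balanced}
\PP[Y=x]\leq\Big(1-\frac{1}{(\ell-1)^2}\Big)\bar q.
\end{equation}
\end{lem}
\begin{proof}
On the event $Y=x$ the $Z_i$ have sum $1$. Therefore Lemma \ref{pointwise} gives
$$(\ell-1)\PP[Y=x]\leq\sum_i\E\big[\one_{Z_i\geq0}\,(1-u(Z_i))\,\one_{Y=x}\big]+\sum_i\sum_{j\neq i}\E\big[\one_{Z_i<0}\,u(Z_j)\,\one_{Y=x}\big].$$
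Given $Y_i$, the event $Y=x$ has probability at most $Q(Y-Y_i)\leq\min_{j\neq i}q_{ij}\leq\bar q_i$. So the $i$-th term of the first sum is at most $(1-\beta_i-t)\bar q_i$. Given $Y_i$ and $Y_j$, the same event has probability at most $q_{ij}$. By independence, the term $(i,j)$ of the second sum is at most $\beta_i\,t\,q_{ij}$. This proves \eqref{general}.

If $t=1/(\ell-1)$, the terms containing $\beta_i$ cancel, and the right-hand side becomes $\frac{\ell(\ell-2)}{(\ell-1)^2}\,\bar q$.
\end{proof}

To prove our main result, it remains to choose the scale $s$.

\begin{thm}\label{main}
Let $Y_1,Y_2,\dots$ be i.i.d.\ integer variables with $Q_1\leq\lambda\leq1$. Then, for every $k\geq 1$,
$$Q_{k+2}\leq C_k(\lambda)\,Q_k.$$
In particular, if $k\geq 2$ and $Q_1\leq 1-\frac{2}{k(k+1)}$, then
\begin{equation}\label{sharp}
Q_{k+2}\leq\Big(1-\frac{1}{(k+1)^2}\Big)Q_k.
\end{equation}
\end{thm}
\begin{proof}
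Set $\ell=k+2$, so that every $q_{ij}$ equals $Q_k$. Fix $x\in\Z$ and define
$$\alpha=\PP[Y_1>x/\ell],\qquad\beta=\PP[Y_1<x/\ell],\qquad\tau=\alpha+\beta\geq1-\lambda.$$
Changing the signs of $x$ and of all the $Y_i$ if necessary, we may assume that $\alpha\geq\beta$. For $s>0$ we take $a_i=(x-s)/\ell$, so that
$$Z_i=\frac1\ell+\frac{Y_i-x/\ell}{s}.$$
By dominated convergence, the function $t(s)=\E[u(Z_1)]$ is continuous, and
$$\lim_{s\to\infty}t(s)=\frac1\ell,\qquad t_0:=\lim_{s\to0}t(s)=\alpha+\frac{1-\tau}{\ell}.$$

CASE 1: $t_0>1/(\ell-1)$. Then $t(s)=1/(\ell-1)$ for some $s$. Equations \eqref{balanced} and \eqref{propC} give $\PP[Y=x]\leq C_k(\lambda)Q_k$.

CASE 2: $t_0\leq 1/(\ell-1)$. Since $\alpha\geq\tau/2$, we have $\frac{\tau}{2}+\frac{1-\tau}{\ell}\leq\frac{1}{\ell-1}$, that is,
$$\tau\leq\frac{2}{k(k+1)}.$$
We let $s\to0$ in \eqref{general}. Then $\beta_i\to\beta$, and $1-t_0-\beta=(1-\tau)(\ell-1)/\ell$. Using $\alpha\beta\leq\tau^2/4$ and $\beta\leq\tau/2$, we obtain
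$$\frac{\PP[Y=x]}{Q_k}\leq 1-\tau+\ell\alpha\beta+\beta(1-\tau)\leq 1-\tau+\frac{\ell\tau^2}{4}+\frac{\tau(1-\tau)}{2}=1-\frac\tau2+\frac{k\tau^2}{4}.$$
The number $\sigma$ in \eqref{defC} satisfies $\sigma\leq\tau\leq1/k$, so the last expression is at most $C_k(\lambda)$.
\end{proof}

Some bound on $Q_1$ is needed in \eqref{sharp}, as constant variables show. The next examples prove that the constant in \eqref{sharp} is optimal and that two summands cannot be replaced by one. For $k=2$ they are discrete versions of the density $1/(2\sqrt y)$ on $(0,1)$, which is familiar from the study of autoconvolutions (see \cite{SS}).

\begin{prop}\label{examples}
For all $k,N\geq1$ there is a distribution on $\{0,1,\dots,N\}$ such that
$$Q_1=\prod_{i=1}^N\Big(1+\frac{1}{ki}\Big)^{-1},\qquad Q_{k+1}=Q_k,$$
and, for every $j\geq 2$,
\begin{equation}\label{lower}
\frac{Q_{k+j}}{Q_k}\geq 1-\binom j2\sum_{i=1}^N\frac{1}{(ki+1)^2}.
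\end{equation}
Here $Q_1\to0$ as $N\to\infty$. For $N=1$ this is the Bernoulli distribution of parameter $1/(k+1)$, which for $k\geq2$ satisfies the hypothesis of \eqref{sharp} and gives equality.
\end{prop}
\begin{proof}
For $r>0$ write $(1-z)^{-r}=\sum_{i\geq0}c_i(r)z^i$. The coefficients are positive, and
$$B(r):=\sum_{i=0}^Nc_i(r)=c_N(r+1)=\prod_{i=1}^N\Big(1+\frac ri\Big).$$
Set $B=B(1/k)$ and $\PP[Y_1=i]=c_i(1/k)/B$ for $0\leq i\leq N$. Since $c_i(1/k)\leq c_0(1/k)=1$, we have $Q_1=1/B$.

Comparing generating functions, we see that $\PP[S_j=i]\leq c_i(j/k)/B^j$ for all $i\geq0$ and $j\geq 1$, with equality when $i\leq N$. As $c_i(1)=1$, it follows that $Q_k=B^{-k}$ and that $\PP[S_k=i]=Q_k$ for every $0\leq i\leq N$. Therefore
$$\frac{Q_{k+j}}{Q_k}\geq\frac{\PP[S_{k+j}=N]}{Q_k}=\PP[S_j\leq N]=\frac{B(j/k)}{B^j}=\prod_{i=1}^N\frac{1+j/(ki)}{(1+1/(ki))^j}.$$
For $j=1$ the product equals $1$. In general, its $i$-th factor is the probability of at most one success in $j$ independent trials of probability $1/(ki+1)$. By the union bound this is at least $1-\binom j2(ki+1)^{-2}$, and \eqref{lower} follows.

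Finally, let $N=1$ and $k\geq2$. Then $Q_1=\frac{k}{k+1}\leq1-\frac{2}{k(k+1)}$, and \eqref{lower} with $j=2$ is the reverse of \eqref{sharp}.
\end{proof}

\subsection{Summands with different distributions}
Lemma \ref{averaged} allows a different shift for each summand. This leads to an inequality in the spirit of \cite{ABBN}, with two summands left out instead of one.

\begin{thm}\label{leavetwo}
Let $\ell\geq4$ and let $Y$ be the sum of independent integer variables $Y_1,\dots,Y_\ell$ with $Q(Y_1)\leq1-\frac{2}{\ell-1}$. Then
$$Q(Y)\leq\Big(1-\frac{1}{(\ell-1)^2}\Big)\binom{\ell}{2}^{-1}\sum_{i<j}Q(Y-Y_i-Y_j).$$
The same inequality holds for any $\ell\geq3$ independent real variables with densities, if $Q$ is read as the essential supremum of the density. In that case no hypothesis on $Y_1$ is needed.
\end{thm}
\begin{proof}
We begin with integer variables. Fix $x\in\Z$ and set $t=1/(\ell-1)\leq1/2$. We claim that, after possibly changing the signs of $x$ and of all the $Y_i$, there are numbers $b_i$ such that
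\begin{equation}\label{quantiles}
\PP[Y_i\geq b_i]\geq t\ \mbox{ for all }i,\qquad b_1+\dots+b_\ell>x.
\end{equation}
Let $m_i$ be an integer median of $Y_i$. If $\sum m_i\neq x$, we may assume that $\sum m_i>x$ and take $b_i=m_i$. If $\sum m_i=x$, we use $\PP[Y_1\neq m_1]\geq2t$. We may then assume that $\PP[Y_1\geq m_1+1]\geq t$, and take $b_1=m_1+1$ and $b_i=m_i$ for $i>1$.

The function $F_i(a,s)=\E[u((Y_i-a)/s)]$ is continuous on $\R\times(0,\infty)$ and non-increasing in $a$. It tends to $1$ as $a\to-\infty$ and to $0$ as $a\to+\infty$, locally uniformly in $s$. Hence
$$J_i(s)=\{a:F_i(a,s)=t\}\qquad\mbox{and}\qquad J(s)=s+J_1(s)+\dots+J_\ell(s)$$
are nonempty compact intervals, which are locally bounded in $s$ and have closed graphs. It follows that
$$I^+=\{s>0:\max J(s)\geq x\},\qquad I^-=\{s>0:\min J(s)\leq x\}$$
are closed in $(0,\infty)$. Their union is $(0,\infty)$.

By \eqref{quantiles} we have $F_i(b_i-s,s)\geq t$, so $\max J_i(s)\geq b_i-s$. Thus $I^+$ contains every small $s$. As $s\to\infty$, we have $F_i((x-s)/\ell,s)\to1/\ell<t$, so eventually $\max J_i(s)<(x-s)/\ell$. Thus $I^-$ contains every large $s$. Since $(0,\infty)$ is connected, some $s$ lies in both sets, and then $x\in J(s)$. This provides the $a_i$ required in Lemma \ref{averaged}, and \eqref{balanced} gives the result.

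Now suppose that $Y_i$ has density $f_i$. Then $Y$ has the density
$$f_Y(x)=\int f_1(y_1)\cdots f_\ell(y_\ell)\,dy_1\cdots dy_{\ell-1},\qquad y_\ell=x-y_1-\dots-y_{\ell-1}.$$
We insert the inequality of Lemma \ref{pointwise}, with $z_i=(y_i-a_i)/s$, in this integral. In each term we first integrate over the variables that do not appear in it. Exactly as in Lemma \ref{averaged}, this gives \eqref{balanced} with $f_Y(x)$ in place of $\PP[Y=x]$. If $m_i$ is a median of $Y_i$, the construction of $s$ and the $a_i$ above works for every $x\neq\sum m_i$, and one point does not affect the essential supremum.
\end{proof}

Applying this theorem to blocks, we find the order of the gain after $j$ steps.

\begin{cor}\label{jsteps}
Let $0<\lambda\leq1/2$ and $2\leq j<k$. Let $\delta$ be the infimum of $1-Q_{k+j}/Q_k$ over all distributions on $\Z$ with $Q_1\leq\lambda$. Then
$$\frac{\lfloor j/2\rfloor^2}{(k+j-1)^2}\leq\delta\leq\frac{\pi^2}{12}\cdot\frac{j(j-1)}{k^2}.$$
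\end{cor}
\begin{proof}
The upper bound follows from \eqref{lower} with $N$ large. For the lower bound, set $b=\lfloor j/2\rfloor$ and split the $k+j$ summands into $\ell=\lceil(k+j)/b\rceil\geq5$ nonempty blocks of size at most $b$. Each block sum has $Q\leq1/2\leq1-\frac{2}{\ell-1}$, and removing two blocks leaves at least $k$ summands. Theorem \ref{leavetwo} gives $Q_{k+j}\leq(1-(\ell-1)^{-2})Q_k$, and $\ell-1\leq(k+j-1)/b$.
\end{proof}

\begin{rem}
By Theorem \ref{leavetwo}, every probability density $f$ on $\R$ satisfies
$$\|f*f*f*f\|_\infty\leq\tfrac89\,\|f*f\|_\infty.$$
The signs of the two new summands matter. If $\tilde f(y)=f(-y)$, then $\|f*f*\tilde f*\tilde f\|_\infty=\|f*f\|_2^2$, and Crmari\'c, Kova\v{c} and Rup\v{c}i\'c \cite{CKR} have shown that the ratio of this quantity to $\|f*f\|_\infty$ can be arbitrarily close to $1$.
\end{rem}

\section{Two-step inequalities in $\Z_p$}

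In this section $p$ is a prime. Lemma \ref{pointwise} depends on the order of the real line, and the support of a distribution on $\Z_p$ need not be Freiman isomorphic to a set of integers. We will show that, if $Q_{k+2}$ is too large, then at least half of the distribution can be transferred to $\Z$ and interacts little with the rest. The transfer relies on Theorem 1.2 of \cite{GR}.

\begin{thm}[Green and Ruzsa]\label{GRthm}
Let $A\subseteq\Z_p$ be a nonempty set with $|A|=\alpha p$ and $\min(|A+A|,|A-A|)=K|A|$. If $\alpha\leq(16K)^{-12K^2}$, then $A$ is contained in a progression $\{a,a+d,\dots,a+Nd\}$ with
$$N\leq12\,\alpha^{1/(4K^2)}\sqrt{\log(1/\alpha)}\;p.$$
\end{thm}

The next lemma finds the set to which we apply this theorem. Its part (c) is proved by counting paths, as in the Balog--Szemer\'edi--Gowers theorem (see \cite{TV}).

\begin{lem}\label{core}
Let $0<\eta\leq\epsilon$, let $\mu$ be a probability distribution on $\Z_p$ bounded by $\lambda$, and let $g:\Z_p\to[0,1]$ satisfy
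$$\sum_zg(z)\leq\frac{1}{\epsilon\lambda},\qquad\sum_{y,w}\mu(y)\mu(w)g(y+w)\geq\frac34+\epsilon.$$
Then there is a set $A\subseteq\Z_p$ such that:
\begin{itemize}
\item[(a)] $\mu(A)\geq1/2$;
\item[(b)] $\sum_{y\notin A,\,w\in A}\mu(y)\mu(w)g(y+w)\leq2\eta$;
\item[(c)] $|A-A|\leq L/(2\lambda)$, where $L=\eta^{-3-4/\eta}$.
\end{itemize}
\end{lem}
\begin{proof}
The hypotheses force $\epsilon\leq1/4$. For $y\in\Z_p$ and $B\subseteq\Z_p$ write $\rho(y,B)=\sum_{w\in B}\mu(w)g(y+w)$, and define
$$A_0=\{y:\rho(y,\Z_p)\geq1/2+\epsilon\},\qquad A_{i+1}=\{y:\rho(y,A_i)\geq\eta\}.$$
The nonnegative function $1-\rho(\cdot,\Z_p)$ has mean at most $1/4-\epsilon$ with respect to $\mu$. By Markov's inequality,
$$\mu(\Z_p\setminus A_0)\leq\frac{1/4-\epsilon}{1/2-\epsilon}\leq\frac12.$$
Hence $\rho(y,A_0)\geq\epsilon\geq\eta$ for $y\in A_0$. So $A_0\subseteq A_1$ and, by induction, $A_i\subseteq A_{i+1}$ for all $i$.

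By the pigeonhole principle, $\mu(A_{r+1}\setminus A_r)\leq\eta$ for some $0\leq r\leq1/\eta$. We set $A=A_r$, which satisfies (a). The sum in (b) equals $\sum_{y\notin A}\mu(y)\rho(y,A)$. The elements of $A_{r+1}\setminus A$ contribute at most $\eta$ to it, and all the remaining elements have $\rho(y,A)<\eta$. This proves (b).

For (c), consider the even function $h_0(v)=\sum_wg(v+w)g(w)$, and set $h_{i+1}=h_0*h_i$. We claim that
\begin{equation}\label{paths}
h_i(y-y')\geq\frac{2\epsilon}{\lambda}\Big(\frac\eta\lambda\Big)^{2i}\qquad\mbox{for all }y,y'\in A_i.
\end{equation}
For $i=0$, we use $\mu\leq\lambda$ and the inequality $ab\geq a+b-1$ for $a,b\in[0,1]$:
$$\lambda h_0(y-y')\geq\sum_w\mu(w)g(y+w)g(y'+w)\geq\rho(y,\Z_p)+\rho(y',\Z_p)-1\geq2\epsilon.$$
For the inductive step, we write
$$h_{i+1}(y-y')=\sum_{w,w'}g(y+w)\,h_i(w-w')\,g(y'+w').$$
We keep only the terms with $w,w'\in A_i$, and note that $\sum_{w\in A_i}g(y+w)\geq\eta/\lambda$ whenever $y\in A_{i+1}$. This proves \eqref{paths}.

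On the other hand, $\sum_vh_r(v)=(\sum_zg(z))^{2r+2}\leq(\epsilon\lambda)^{-2r-2}$. Comparing with \eqref{paths}, we obtain
$$|A-A|\leq\frac{\epsilon^{-2r-3}\eta^{-2r}}{2\lambda}\leq\frac{\eta^{-4r-3}}{2\lambda}\leq\frac{L}{2\lambda},$$
which is (c).
\end{proof}

\begin{thm}\label{Zp}
For every $k\geq1$ and $\epsilon>0$ there is a constant $D=D(k,\epsilon)$ with the following property. Let $0<\lambda\leq1$, let $p>D/\lambda$, and let $Y_1,Y_2,\dots$ be i.i.d.\ variables in $\Z_p$ with $Q_1\leq\lambda$. Then
$$Q_{k+2}\leq C_k(\lambda)\,Q_k+\epsilon\lambda.$$
\end{thm}
\begin{proof}
Let $\mu$ be the distribution of $Y_1$ and write $C=C_k(\lambda)$. Suppose that $\PP[S_{k+2}=x]>CQ_k+\epsilon\lambda$ for some $x$. Then $\epsilon\lambda<Q_k\leq\lambda$. The function $g(z)=\PP[S_k=x-z]/Q_k$ takes values in $[0,1]$ and has sum $1/Q_k\leq1/(\epsilon\lambda)$. Moreover,
\begin{equation}\label{gamma}
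\gamma:=\frac{\PP[S_{k+2}=x]}{Q_k}=\sum_{y,w}\mu(y)\mu(w)g(y+w)>C+\epsilon\geq\frac34+\epsilon.
\end{equation}
Let $A$ be the set given by Lemma \ref{core} with $\eta=\frac{\epsilon}{4(k+1)}$, and set $m=\mu(A)\geq1/2$. Since $|A|\geq1/(2\lambda)$, part (c) gives
$$|A-A|\leq L|A|,\qquad\frac{|A|}{p}\leq\frac{|A-A|}{p}<\frac LD.$$
Here $L$ depends only on $k$ and $\epsilon$. If $D$ is large enough, Theorem \ref{GRthm} places $A$ in a progression $\{a,a+d,\dots,a+Nd\}$ with $d\neq0$ and $(k+2)N<p$. The map $a+id\mapsto i$ is then a Freiman isomorphism, of every order up to $k+2$, from $A$ to a set of integers.

We split the event $S_{k+2}=x$ into three parts, according to which summands lie in $A$.

CASE 1: all the summands lie in $A$. Condition $Y_1$ on $A$, map it to $\Z$, and let $\tilde Q_j$ be the largest point probability of a sum of $j$ independent copies of the resulting variable. Then $\tilde Q_1\leq\lambda':=\min\{1,\lambda/m\}$ and $m^k\tilde Q_k\leq Q_k$. By Theorem \ref{main}, this part has probability at most
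$$m^{k+2}\tilde Q_{k+2}\leq m^{k+2}C_k(\lambda')\tilde Q_k\leq m^2C_k(\lambda')\,Q_k.$$

CASE 2: no summand lies in $A$. Conditioning on $Y_1$ and $Y_2$, we see that this part has probability at most $(1-m)^2Q_k$.

CASE 3: some summands lie in $A$ and some do not. Then, for some $j\geq2$, exactly one of $Y_1$ and $Y_j$ lies in $A$. By (b), for $i\neq j$,
$$\PP[S_{k+2}=x,\ Y_i\notin A,\ Y_j\in A]\leq2\eta\,Q_k.$$
So this part has probability at most $4(k+1)\eta\,Q_k=\epsilon Q_k$.

We have $\lambda'-\lambda\leq1-m$, and hence $C_k(\lambda')\leq C+(1-m)/2$ by \eqref{propC}. Adding the three bounds gives
$$\gamma-C-\epsilon\leq m^2\Big(C+\frac{1-m}{2}\Big)+(1-m)^2-C=(1-m)\Big(\frac{m^2}{2}+1-m-(1+m)C\Big).$$
The right-hand side is not positive, because $m^2/2+1-m\leq1$ and $(1+m)C\geq9/8$. This contradicts \eqref{gamma}.
\end{proof}

The examples of Proposition \ref{examples} embed in $\Z_p$ for large $p$. So one summand does not suffice in $\Z_p$ either, and $C_k(\lambda)$ cannot be decreased in Theorem \ref{Zp} when $k\geq2$ and $\frac{k}{k+1}\leq\lambda\leq1-\frac{2}{k(k+1)}$.

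We end with two situations in which a gain holds however small $Q_k/Q_1$ is. The argument is a standard interpolation, and it uses only the case $k=1$ of Theorem \ref{Zp}.

\begin{prop}\label{Fourier}
There is an absolute constant $D_0$ such that, for $k\geq 1$ and i.i.d.\ variables in $\Z_p$ with $D_0/p<Q_k\leq1/2$,
$$Q_{2k+1}\leq(7/8)^{1/(4k)}\,Q_k.$$
If moreover $Y_1$ and $-Y_1$ have the same distribution, then $Q_{k+2}\leq(7/8)^{1/(2k+2)}\,Q_k$.
\end{prop}
\begin{proof}
Let $D_0=D(1,1/16)$ and
$$F(s)=\frac1p\sum_{\xi\in\Z_p}\big|\E[e^{2\pi i\xi Y_1/p}]\big|^s.$$
Fourier inversion gives $Q_s\leq F(s)$. For even $s$ it also gives $F(s)=Q(X_s)$, where $X_s$ is the difference of two independent copies of $S_{s/2}$.

Suppose that $s$ is even and $F(s)\leq Q_k$. We apply Theorem \ref{Zp} to three copies of $X_s$, with $\lambda=Q_k$ and $\epsilon=1/16$. Since $C_1(1/2)=13/16$, we obtain $F(3s)\leq\frac78Q_k$. By H\"older's inequality,
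$$Q_{s+1}\leq F(s+1)\leq F(s)^{1-\frac{1}{2s}}F(3s)^{\frac{1}{2s}}\leq(7/8)^{1/(2s)}\,Q_k.$$
We can always take $s=2k$, because $F(2k)=\sum_x\PP[S_k=x]^2\leq Q_k$. In the symmetric case $X_s$ has the distribution of $S_s$, so we can take for $s$ the even element of $\{k,k+1\}$.
\end{proof}

\subsection{Concluding remarks}
Two points remain open. The first is whether the error $\epsilon\lambda$ in Theorem \ref{Zp} can be replaced by $\epsilon Q_k$ when $pQ_k$ is large. Our proof does not give this, since the bound on $|A-A|$ in Lemma \ref{core} deteriorates as $Q_k/\lambda\to0$.

One cannot simply replace each $Q_j$ in \eqref{sharp} by $Q_j-1/p$. Indeed, let $p\equiv3\pmod4$, let $\chi$ be the Legendre symbol, and take $\mu=(1+\chi)/p$. From $\chi*\chi=1-p\one_{\{0\}}$ we get
$$Q_2-\frac1p=\frac{1}{p^2},\qquad Q_4-\frac1p=\Big(1-\frac1p\Big)\frac{1}{p^2}.$$

The second point is the best constant over $\Z$ when $Q_1$ is required to be small. For $k\geq2$, Theorem \ref{main} and Proposition \ref{examples} place it between $1-\frac{\pi^2}{6k^2}$ and $1-\frac{1}{(k+1)^2}$. We do not know whether the coefficient $\pi^2/6$ is the correct one when first $Q_1\to0$ and then $k\to\infty$.

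\end{document}
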